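# Optimal Convex Search Trees for Nonholonomic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based planners commonly find nearest neighbors with trees whose cells are convex. We determine the best query exponent of such trees when closeness is the minimum time of an analytic, bracket-generating, equiregular control system, with or without drift, written in fixed coordinates. The $N$ data points are drawn independently from a density bounded above and below on a cube. The exponent is a rational number $p$, given by an explicit minimization over weighted frames. If $p>0$, then with high probability every tree with convex cells, however it is built, does at least $N^p/\mathrm{polylog}\,N$ work per query on average. Conversely, an incremental hyperplane tree of linear expected size answers exact queries in expected time $O(N^p+\log N)$, on any prescribed compact set that avoids a closed null set. For a car with a steering state, $p=1/21$, against $3/14$ for the classic $k$-d tree. There are also systems with $p$ arbitrarily close to $1$.

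## 1 Introduction

A sampling-based planner repeatedly asks which of its samples are cheapest to reach from a given state. For Euclidean distances, the usual tool is the $k$-d tree, analyzed in [4] and recently in [5]. Under differential constraints, the states reachable in a short time form a thin set whose orientation varies from point to point, and planners benefit from respecting this shape [6, 7].

Varricchio, Paden, Yershov and Frazzoli [1] examined the effect on $k$-d trees. Consider a system of dimension $k$ with weights $w_1,\dots,w_k$ of sum $W$. Taking the buckets of the classic tree to be asymptotically cubical, they derived the query exponent
$$p_{\rm classic}=\sum_i\Big(\frac1k-\frac{w_i}{W}\Big)_+ .$$
They proposed *Lie splitting*, which cuts along the privileged directions with frequencies proportional to the $w_i$, and left open whether logarithmic complexity can be reached. The continuation of that work addresses pruning during a query [2]; see also [3].

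Behind this lies a question about all splitting rules at once: *for a given system, what is the best possible exponent, and which rule attains it?* Structures built from metric balls achieve logarithmic search in growth-restricted metrics [8] and logarithmic approximate search in doubling metrics [9]. They do not answer the question, since their cells need not be convex. They also evaluate distances during construction, an expense that $k$-d trees avoid [1].

We show that the best exponent is
$$p=\min\ \frac1{2W}\sum_i|u_i-w_i| .$$
The minimum is over local privileged frames $e_1,\dots,e_k$ and positive frequencies $u_i$ of sum $W$, subject to one rule: $u_l\le u_i+u_j$ whenever the derivative of $e_j$ along $e_i$ has a component along $e_l$. Equal frequencies always obey this rule and give $p_{\rm classic}$. The frequencies $u=w$ of Lie splitting may violate it.

Under the assumptions stated in the abstract, the contributions are: (i) a lower bound with exponent $p$ for all trees with convex cells, including data-dependent and overlapping ones; (ii) an incremental hyperplane tree with the same exponent, for queries away from a null set; (iii) the local tradeoff, up to logarithms, between the number of cells and the length of candidate lists in convex search diagrams; (iv) exact values of $p$ for standard vehicle models.

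The main difficulty is that the best convex cell at one point has no evident reason to fit together with the best cells at nearby points. We select the optimal shape canonically and prove that its uniqueness forces the shapes to fit.

Several ingredients are borrowed. Gressman [10] used invariant theory, together with derivative estimates of the kind in Lemma 5, to prove inequalities over all convex sets in harmonic analysis. Lemmas 2 and 3 adapt Kempf's optimal filtration [11] and its persistence under degeneration [12]. The upper bound uses slowly varying norms [18] and randomly shifted grids [19].

Section 2 gives the geometric background and defines $p$. Section 3 describes the search model and states the main theorem. Section 4 proves the lower bound, and Section 5 constructs the matching tree. Section 6 computes exponents.

## 2 Geometry of the Control System

### 2.1 Standing Assumptions

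Let $M\subset\mathbb R^k$ be open and connected. Consider
$$\dot x=\sum_{i=1}^h a_if_i(x),\qquad a\in A,$$
where the $f_i$ are real analytic and $A$ is a compact set spanning $\mathbb R^h$. A set $A=\{1\}\times A'$ gives a system with drift. After rescaling the fields, we assume that $A$ lies in the unit ball.

Let $\mathrm{cost}(x,y)\in[0,\infty]$ be the infimum of the times needed to steer $x$ to $y$. Allowing all controls in the unit ball gives the sub-Riemannian distance $d\le\mathrm{cost}$, with closed balls $\mathcal B(x,r)$.

Let $\mathcal H^j$ be the span of the brackets of the $f_i$ of length at most $j$. We assume that each $\mathcal H^j$ has constant rank and that $\mathcal H^s=\mathbb R^k$ for some $s$. The least such $s$ is the *step*. The *weights* $w_1\le\dots\le w_k$ are defined by $\dim\mathcal H^j=\#\{i:w_i\le j\}$, and $W=\sum w_i$.

A *privileged frame* is an analytic frame $e$ with $\mathcal H^j=\mathrm{span}\{e_i:w_i\le j\}$ for all $j$. We assume that $M$ carries one, denoted $y_1,\dots,y_k$. Every analytic bracket-generating system satisfies these assumptions near almost every state.

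Positive constants $c,C$ may depend on all fixed data, but never on $N$ or on a scale parameter.

*Example (Steering car).* Our running example has state $(x_1,x_2,\vartheta,\kappa)$, where $\vartheta$ is the heading and $\kappa$ the curvature. It drives along $y_1=(\cos\vartheta,\sin\vartheta,\kappa,0)$ and steers along $y_2=\partial_\kappa$. Brackets produce $y_3=\partial_\vartheta$ and $y_4=(-\sin\vartheta,\cos\vartheta,0,0)$. Thus $w=(1,1,2,3)$ and $W=7$, whether or not the car can reverse.

### 2.2 Balls and Reachable Sets

For a privileged frame $e$, define coordinates $\varphi_z$ near $z$ by $x=\exp\big(\sum_i\varphi^i_z(x)e_i\big)z$. They are analytic in $(z,x)$. The following standard facts hold uniformly for $z$ in a compact set and $x$ near $z$ [14, 15, 20].

- **(G1)** $d(z,x)\asymp\max_i|\varphi_z^i(x)|^{1/w_i}$. In particular, $\mathrm{vol}\,\mathcal B(z,r)\asymp r^W$.
- **(G2)** $|e_j\varphi^i_z(x)|\le C\,d(z,x)^{(w_i-w_j)_+}$.
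- **(G3)** In the coordinates $\varepsilon^{-w_i}\varphi^i_z$, the fields $\varepsilon f_j$ depend smoothly on $(z,\varepsilon)$ up to $\varepsilon=0$, where they remain bracket-generating.

The next lemma is all we need to know about the cost.

**Lemma 1.** *For $z$ in a compact set and small $\varepsilon$, each of the sets $\{x:\mathrm{cost}(z,x)\le\varepsilon\}$ and $\{x:\mathrm{cost}(x,z)\le\varepsilon\}$ lies in $\mathcal B(z,\varepsilon)$ and contains a $d$-ball of radius $c\varepsilon$.*

*Proof.* The first claim follows from $d\le \mathrm{cost}$. For the second, use the coordinates of (G3). At $(z_0,0)$, the fields given by the controls in $A$ are bracket-generating, because $A$ spans. Krener's theorem [16] gives $k$ such controls and arbitrarily small positive durations at which the endpoint of their concatenation, as a function of the durations, has rank $k$.

By the inverse function theorem with parameters, the set reachable in rescaled time $1$ contains a fixed Euclidean ball for all $(z,\varepsilon)$ near $(z_0,0)$. The rescaled fields are bounded there, so this ball contains a $d$-ball of radius $c\varepsilon$. Compactness gives uniformity. Replacing $f_i$ by $-f_i$ treats the other set. ∎

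### 2.3 Splitting Schemes

Write $\nabla_XY$ for the ordinary directional derivative in $\mathbb R^k$.

**Definition.** A *scheme* on a nonempty open subset of $M$ is a privileged frame $e$ on that set, together with constants $u_1,\dots,u_k>0$, such that
$$\nabla_{e_i}e_j\in\mathrm{span}\{e_l:u_l\le u_i+u_j\}\qquad\text{for all }i,j.\tag{1}$$
Its *mass* is $\sum u_i$ and its *defect* is $\sum(w_i-u_i)_+$. For rational $\sigma\ge1$, put
$$p(\sigma)=\frac1W\inf\{\text{defect of a scheme of mass }\sigma W\},\qquad p=p(1).$$

At mass $\sigma W$ we have
$$\sum(u_i-w_i)_+=\text{defect}+(\sigma-1)W,\tag{2}$$
so this definition agrees with the formula in the introduction. For a fixed frame, the minimization is a linear program.

We may always assume $u_i\ge1/2$. Indeed, replace $u_i$ by $\lambda\max(u_i,1)$, with $\lambda$ chosen to preserve the mass. Then $1/2\le\lambda\le1$, because the mass is at least $k$. Condition (1) is preserved. By (2), the defect does not increase, since $w_i\ge1$.

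*Example (Schemes of the steering car).* We have $\nabla_{y_1}y_1=\kappa y_4$, $\nabla_{y_2}y_1=y_3$ and $\nabla_{y_3}y_1=y_4$. The only other nonzero derivatives are those of $y_4$. Hence $u=(t,1,2,2t)$ gives a scheme for $4/3\le t\le3/2$, with mass $3t+3$ and defect $3-2t$.

Conversely, every privileged frame contains a field $e_i=\alpha y_1+\beta y_2$ with $\alpha\kappa\ne0$ somewhere. Since $\nabla_{e_i}e_i\equiv\alpha^2\kappa y_4 \pmod{\mathcal H^2}$, condition (1) forces $u_4\le2u_i$. By (2), the defect $\delta$ satisfies $3-\delta\le2(1+\delta+7(\sigma-1))$. Therefore
$$p(\sigma)=\frac{15-14\sigma}{21}\quad\text{for }1\le\sigma\le\tfrac{15}{14},\qquad p=\frac1{21}.$$

## 3 Convex Search Trees

Fix a closed cube $\Omega\subset M$ and an integer $m\ge1$. The database $X$ consists of $N$ independent points whose density on $\Omega$ lies between two positive constants. A query $q$ asks for the $m$ points $x\in X$ with the smallest $\mathrm{cost}(q,x)$.

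A *convex tree* is a finite rooted tree in which each vertex $v$ has a convex cell $K_v\subset\mathbb R^k$, contained in the cell of its parent. Each data point is stored at one or more vertices whose cells contain it. Cells may overlap and may depend arbitrarily on $X$. The class includes all hyperplane trees, such as those produced by Lie splitting. It also includes R-trees and Euclidean ball trees, after each bounding volume is intersected with those of its ancestors.

Let $R(q)$ be the set of states that are strictly cheaper to reach from $q$ than its $m$-th neighbor. Even a perfect test of cells against the search region cannot discard a cell meeting $R(q)$. Accordingly, let $s_v$ be one plus the number of children of $v$ plus the number of points stored at $v$, and define
$$\mathrm{work}(q)=\sum_{v:\,K_v\cap R(q)\ne\emptyset}s_v .$$

For running times, we count real arithmetic operations. An evaluation of the cost, or of a fixed frame or one of its derivatives, counts as one operation.

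**Theorem 1.** *Under the assumptions of Section 2.1, the infimum defining $p$ is attained and is rational. Moreover:*

*(a) Suppose $p>0$, and let $U\subset\Omega$ be nonempty and open. With probability tending to one, every convex tree on $X$ satisfies*
$$\int_U\mathrm{work}(q)\,dq\ \ge\ c\,\frac{N^p}{\log^{W+1}N}.$$

*(b) There is a closed null set $Z\subset\Omega$ with the following property. For every compact $Q\subset\Omega\setminus Z$, there is a randomized incremental hyperplane tree that answers each query $q\in Q$ exactly in expected time $O(N^p+\log N)$, with $O(N^p)$ expected cost evaluations. Its expected size is $O(N)$. Insertions take amortized time $O(\log N)$ and never evaluate the cost.*

## 4 Complexity Analysis

Both parts of Theorem 1 rest on the following geometric result.

**Theorem 2.** *Let $\sigma\ge1$ be rational. Then $p(\sigma)$ is rational, and there is a closed null set $Z_\sigma\subset\Omega$, containing $\partial\Omega$, such that every $x\in\Omega\setminus Z_\sigma$ has these properties.*

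*(i) A neighborhood of $x$ carries a scheme of mass $\sigma W$ and defect $Wp(\sigma)$.*

*(ii) There is a closed cube $Q$ centered at $x$ such that, for small $\varepsilon$, covering any convex set $K\subset Q$ of volume at least $\varepsilon^{\sigma W}$ takes at least $c\,\varepsilon^{-Wp(\sigma)}$ balls $\mathcal B(z,\varepsilon)$.*

By the volume estimate in (G1), changing the volume or the radius in (ii) by a constant factor only changes $c$. Throughout the proof, $\tau=\sigma W$. We use two standard tools.

**Subanalytic sets** [17]. Call a set *definable* if it is globally subanalytic. This class contains the graphs of analytic functions restricted to compact boxes and is closed under first-order constructions. A definable family of nonempty sets has a definable selection. A definable map on a cube is analytic outside a closed null set. The members of a definable family have a bounded number of connected components, and hence of isolated points.

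**The real Hilbert–Mumford criterion** [11, 13]. Consider an algebraic representation of $SL_k\times GL_1$ defined over $\mathbb R$, and a real vector $T$. If every invariant polynomial without constant term vanishes at $T$, then some algebraic one-parameter subgroup $\lambda$, defined over $\mathbb R$, satisfies $\lambda(t)T\to0$ as $t\to0$.

### 4.1 The Optimal Weighting at a Point

Let $\theta^1,\dots,\theta^k$ be the coframe dual to $y$. For $I\subset\{1,\dots,k\}$, put $\theta^I=\bigwedge_{i\in I}\theta^i$ and $w_I=\sum_{i\in I}w_i$, with $\theta^\emptyset=1$.

Let $\mathcal V$ be the space of collections $T=(T_{I,j})$, $0\le j\le4W$, where $T_{I,j}$ is a multilinear form on $\mathbb R^k$ with $|I|+j$ arguments. The system defines an analytic map from $M$ to $\mathcal V\setminus\{0\}$ by
$$T_{I,j}(x)=\nabla^j\theta^I(x).$$

A *weighting* is a filtration $F=(F^a)_{a\in\mathbb R}$ of the form $F^a=\mathrm{span}\{e_i:u_i\le a\}$, where $e$ is a basis of $\mathbb R^k$ and the real numbers $u_i$ sum to $\tau$. We call $e$ *adapted* to $F$. Any two filtrations of a finite-dimensional space have a common adapted basis.

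For a list of indices $\mathbf a=(a_1,\dots,a_n)$, write $e_{\mathbf a}=(e_{a_1},\dots,e_{a_n})$ and $u_{\mathbf a}=\sum u_{a_i}$. The *score* of the component $T_{I,j}(e_{\mathbf a})$ is $w_I-u_{\mathbf a}$. For $T\ne0$, define
$$\Phi_T(F)=\text{the largest score of a nonzero component of }T.$$
This does not depend on the adapted basis. Indeed, the least $u_{\mathbf a}$ with $T_{I,j}(e_{\mathbf a})\ne0$ is the least $b_1+\dots+b_n$ for which $T_{I,j}$ does not vanish on $F^{b_1}\times\dots\times F^{b_n}$.

Informally, $\varepsilon^{-\Phi}$ measures how many $\varepsilon$-balls are needed to cover a box with edges $\varepsilon^{u_i}e_i$.

**Lemma 2.** *Let $T\ne0$. Among weightings with all $u_i\ge1/4$, exactly one minimizes the pair $(\Phi_T,\sum u_i^2)$ lexicographically. Call it $F(T)$, and put $\Delta(T)=\Phi_T(F(T))$. The number $\Delta(T)$ is rational. It and the weights of $F(T)$ take only finitely many values as $T$ varies.*

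*Proof.* In a fixed basis, $\Phi_T$ is a maximum of affine functions of $u$ with integer coefficients. It is determined by which components vanish, so only finitely many such functions occur. Each has a rational minimum on the rational polytope $\{u_i\ge1/4,\ \sum u_i=\tau\}$. Each has a unique lexicographic minimizer there, since $\sum u_i^2$ is strictly convex. This gives existence, rationality and finiteness. Two optimal weightings have a common adapted basis, so they coincide. ∎

Fix a basis adapted to $F=F(T)$. Let $\bar T$ be obtained from $T$ by keeping only the components of score $\Delta=\Delta(T)$.

**Lemma 3.** *$F(\bar T)=F$. Consequently, every invertible linear map fixing $\bar T$ preserves $F$.*

*Proof.* Pullback by $\mathrm{diag}(2^{u_i})$ multiplies $\bar T_{I,j}$ by the scalar $2^{w_I-\Delta}$. This map therefore preserves $\Phi_{\bar T}$, and by uniqueness it preserves $F'=F(\bar T)$. Each subspace of $F'$ is thus the sum of its intersections with the eigenspaces. Changing the basis within each eigenspace, we may assume that it is also adapted to $F'$, with weights $u'$. This changes neither $u$ nor $\bar T$.

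Suppose $u'\ne u$, and put $u_t=(1-t)u+tu'$. By convexity, $u_t$ is lexicographically strictly better than $u$ for $\bar T$ whenever $0<t\le1$. The components dropped from $T$ have scores strictly below $\Delta$ at $u$, so $\Phi_T(u_t)=\Phi_{\bar T}(u_t)$ for small $t$. This contradicts the optimality of $F$ for $T$. The last assertion follows from uniqueness. ∎

### 4.2 From Weightings to Schemes

**Lemma 4.** *Let $(e,u)$ be a scheme of mass $\tau$ and defect $\delta$, and let $F_x$ be its weighting at $x$. Then $\Phi_{T(x)}(F_x)=\delta$ throughout its domain.*

*Proof.* Let $\eta$ be the coframe dual to $e$. Both $\theta^i$ and $\eta^i$ annihilate $\mathcal H^{w_i-1}$. Hence $\theta^I$ is a combination of forms $\eta^J$ with $w_J\ge w_I$, and the same holds with $\theta$ and $\eta$ exchanged.

The first fact shows that a nonzero $\theta^I(e_J)$ has score at most $w_J-u_J\le\delta$. Apply the second to $J=\{i:w_i>u_i\}$. Since $\eta^J(e_J)=1$, some nonzero $\theta^I(e_J)$ has score at least $\delta$.

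For the higher derivatives, use the product rule:
$$T_{I,j+1}(e_l,e_{\mathbf a})=e_l\big(T_{I,j}(e_{\mathbf a})\big)-\sum_iT_{I,j}(e_{a_1},\dots,\nabla_{e_l}e_{a_i},\dots,e_{a_n}).\tag{3}$$
Suppose the left side has score above $\delta$. By (1) and $u_l>0$, so does every component of $T_{I,j}$ occurring on the right. These components vanish identically by induction on $j$. ∎

The next proposition is the central step. It shows that optimizing separately at each point produces a solution of the differential condition (1).

**Proposition 1.** *There is a closed null set $Z_\sigma\supset\partial\Omega$ such that each $x\in\Omega\setminus Z_\sigma$ has a neighborhood carrying a scheme of mass $\tau$ and defect $\Delta(T(x))$.*

*Proof.* For each $x\in\Omega$, choose a basis $e(x)$ adapted both to $F(T(x))$ and to the flag $\mathcal H^j_x$. Order it so that $e_i(x)$ has weight $w_i$ in that flag, and let $u(x)$ be its weights in $F(T(x))$. These are first-order conditions, so the choice can be made definable.

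Outside a closed null set, to which we add $\partial\Omega$, the maps $e$, $u$ and $\Delta\circ T$ are analytic. The last two take finitely many values, so they are locally constant. Work in a neighborhood where they equal $u$ and $\Delta$. There $e$ is a privileged frame, and every component of score above $\Delta$ vanishes identically.

Fix a point and an index $l$, and define the linear map $\xi$ by $\xi e_i=\nabla_{e_l}e_i$. Assign degree $u_{i'}-u_i$ to the matrix entry taking $e_i$ to $e_{i'}$. Condition (1) says that no nonzero entry has degree above $u_l$. Suppose instead that the largest such degree is $b>u_l$, and let $\bar\xi\ne0$ be the part of degree $b$.

Consider a component $T_{I,j}(e_{\mathbf a})$ of score $\Delta+b$. We have $\Delta\ge0$, because $T_{\emptyset,0}=1$. Thus $j/4\le u_{\mathbf a}<w_I\le W$, so $T_{I,j+1}$ is part of $T$.

Now examine (3). The left side has score $\Delta+b-u_l>\Delta$ and vanishes. The first term on the right differentiates a function that is identically zero. In the sum, an entry of degree $b'$ produces a component of score $\Delta+b-b'$, which vanishes unless $b'=b$. What remains is
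$$\sum_i\bar T_{I,j}(e_{a_1},\dots,\bar\xi e_{a_i},\dots,e_{a_n})=0 .$$
For every score other than $\Delta+b$, this identity holds by the definition of $\bar T$.

Thus $\bar\xi$ annihilates $\bar T$, and $\exp\bar\xi$ fixes $\bar T$. By Lemma 3, $\exp\bar\xi$ preserves $F$. But if $\bar\xi e_i\ne0$, then $(\exp\bar\xi)e_i$ has a nonzero part of weight $u_i+b$, so it is not in $F^{u_i}$. This contradiction proves (1). Lemma 4 identifies the defect. ∎

### 4.3 Covering a Convex Set

**Lemma 5.** *Let $Q\subset M$ be a closed cube and let $\varepsilon$ be small. If a parallelepiped $x_0+g[0,1]^k\subset Q$ is covered by $n$ balls $\mathcal B(z,\varepsilon)$, then it contains a point $x$ with*
$$\|g^*T_{I,j}(x)\|\le Cn\,\varepsilon^{w_I}\qquad\text{for all }I\text{ and all }j\le4W.$$
*The constant does not depend on the parallelepiped.*

*Proof.* For $|I|=|J|$, put $H_{I,J}(t)=\theta^I_{x_0+gt}(g_J)$, where $g_J$ lists the columns of $g$ indexed by $J$. Up to sign, the nonzero entries of $g^*T_{I,j}$ are the derivatives of order $j$ of these functions. The case $I=\emptyset$ is trivial.

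Use the coordinates $\varphi_z$ of the frame $y$. On $\mathcal B(z,\varepsilon)$,
$$\mathrm d(\varepsilon^{-w_l}\varphi^l_z)=\sum_i\big(\varepsilon^{w_i-w_l}\,y_i\varphi_z^l\big)\,\varepsilon^{-w_i}\theta^i .$$
The coefficient matrix is bounded by (G2). Its determinant is $\det(y_i\varphi^l_z)$, which is close to $1$, so its inverse is bounded too. Put $\psi^l(t)=\varepsilon^{-w_l}\varphi_z^l(x_0+gt)$. On the preimage of the ball, $|\psi^l|\le C$ and
$$|H_{I,J}|\le C\varepsilon^{w_I}\sum_{|I'|=|I|}\big|\det(\partial_j\psi^l)_{l\in I',\,j\in J}\big| .$$

Fix the variables outside $J$ and apply the area formula to $(\psi^l)_{l\in I'}$. Its values lie in a bounded cube. Its nondegenerate preimages are isolated solutions of a definable family of equations, so their number is uniformly bounded. Each determinant therefore has integral at most $C$ over the preimage of the ball. Summing over the balls gives
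$$\int_{[0,1]^k}|H_{I,J}|\le Cn\,\varepsilon^{w_I}.\tag{4}$$

Next, let $H$ be a derivative of $H_{I,J}$ of order below $4W$. The same argument on lines parallel to the $i$-th axis gives $\int_{\{|H|\le\lambda\}}|\partial_iH|\le C\lambda$ for all $\lambda>0$. Hence, for $\Lambda\ge1$,
$$\mathrm{vol}\{|\partial_iH|>\Lambda\lambda\}\le\mathrm{vol}\{|H|>\lambda\}+C/\Lambda .$$
Starting from (4) and Markov's inequality, induction yields
$$\mathrm{vol}\{|\partial^\alpha H_{I,J}|>\Lambda^{|\alpha|+1}n\varepsilon^{w_I}\}\le C/\Lambda\qquad(|\alpha|\le4W).$$
For a large constant $\Lambda$, these finitely many sets do not cover $[0,1]^k$. Take $x=x_0+gt$ with $t$ outside all of them. ∎

*Proof of Theorem 2.* Fix $x\in\Omega\setminus Z_\sigma$ and put $\Delta=\Delta(T(x))$. Proposition 1 gives $\Delta\ge Wp(\sigma)$. If $\Delta=0$, both (i) and (ii) follow at once, so assume $\Delta>0$.

*Step 1: no weighting has $\Phi_{T(x)}<\Delta$, even with unrestricted real weights.* Normalize the scheme of Proposition 1 as in Section 2.3. By Lemma 4, this gives a weighting with all $u_i\ge1/2$ and $\Phi_{T(x)}\le\Delta$. If some other weighting had $\Phi_{T(x)}<\Delta$, we could move slightly toward it in a common adapted basis. By convexity, the result would have all $u_i\ge1/4$ and $\Phi_{T(x)}<\Delta$, which is impossible.

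*Step 2: an invariant polynomial.* Choose a positive integer $b$ such that $b\Delta$ and $b\tau/k$ are integers. Let $(g_0,\zeta)\in SL_k\times GL_1$ act on $\mathcal V$ by
$$T_{I,j}\mapsto\varepsilon^{\Delta-w_I}g^*T_{I,j},\qquad\text{where }\varepsilon=\zeta^b,\quad g=\zeta^{b\tau/k}g_0^{-1}.\tag{5}$$
Powers of $\varepsilon$ are read as integer powers of $\zeta$. Every real pair with $\varepsilon>0$ and $\det g=\varepsilon^\tau$ arises in this way. If $g=\mathrm{diag}(\varepsilon^{u_i})$ in some basis, then (5) multiplies each component by $\varepsilon^{\Delta-\text{score}}$.

Suppose that a real one-parameter subgroup drives $T(x)$ to $0$. Since $T_{\emptyset,0}=1$ and $\Delta>0$, it has $\varepsilon\to0$. It is diagonal in a real basis, so $g=\mathrm{diag}(\varepsilon^{u_i})$ with $\sum u_i=\tau$. Every nonzero component must then have score below $\Delta$, contrary to Step 1. The Hilbert–Mumford criterion therefore supplies an invariant polynomial $\Pi$ with $\Pi(0)=0$ and $\Pi(T(x))\ne0$.

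*Step 3: $\Delta=Wp(\sigma)$.* Suppose that a scheme of mass $\tau$ has defect below $\Delta$. By Lemma 4, its weightings drive $T(x')$ to $0$ under (5), at every point $x'$ of its domain. The analytic function $\Pi\circ T$ then vanishes on an open set, and so on all of $M$. This contradicts Step 2. We have proved (i) and the rationality of $p(\sigma)$.

*Step 4: the covering bound.* Choose $Q$ so that $|\Pi\circ T|\ge c$ on $Q$. Since $\Pi$ is invariant, continuous and zero at $0$, the orbits of the points $T(x')$, $x'\in Q$, stay a fixed distance from $0$. That is,
$$\max_{I,j}\ \varepsilon^{\Delta-w_I}\|g^*T_{I,j}(x')\|\ge c\qquad\text{whenever }x'\in Q,\ \det g=\varepsilon^\tau.\tag{6}$$
By John's theorem, $K$ contains a parallelepiped of volume $(c_0\varepsilon)^\tau$, for a constant $c_0>0$. If $n$ balls cover $K$, apply (6), with $c_0\varepsilon$ in place of $\varepsilon$, at the point given by Lemma 5. The result is $c\le Cn\varepsilon^\Delta$. ∎

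### 4.4 The Lower Bound

*Proof of Theorem 1(a).* Take a cube $Q$ from Theorem 2(ii), with $\sigma=1$, inside the interior of $U$. Put $\varepsilon=N^{-1/W}$. With probability tending to one, three events hold:

1. $Q$ contains at least $cN$ data points.
2. Every ball $\mathcal B(z,\varepsilon)$ with $z\in Q$ contains at most $C\log N$ data points.
3. Every convex set of volume below $1/N$ contains at most $C\log N$ data points.

The first is a Chernoff bound. For the second, take a union bound over the balls of radius $2\varepsilon$ centered at data points.

For the third, take a simplex of largest volume spanned by the data points in the convex set. All those points lie in its image under the homothety of ratio $-k$ about its centroid. This image has volume below $k^k/N$. There are at most $N^{k+1}$ simplices spanned by data points, and each is independent of the remaining points, so a Chernoff bound and a union bound suffice.

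Assume these events, and fix any convex tree. Call a vertex *large* if $\mathrm{vol}(K_v\cap Q)\ge1/N$. The root is large. Each data point in $Q$ is either stored at a large vertex or lies in the cell of a non-large child of a large vertex. Events 1 and 3 give
$$\sum_{v\text{ large}}s_v\ge cN/\log N.\tag{7}$$

Let $v$ be large and put $K=K_v\cap Q$. By Theorem 2, $K$ contains at least $cN^p\ge2$ points $z_a$ at mutual distances above $4\varepsilon$. Since $K$ is connected, $d(z_a,\cdot)$ takes every value in $[0,\varepsilon/2]$ on $K$. By event 2, one such value differs by at least $\rho=c\varepsilon/\log N$ from all the numbers $d(z_a,x)$, $x\in X$. Thus there is a point $z'_a\in K\cap\mathcal B(z_a,\varepsilon/2)$ with $d(z_a',X)\ge\rho$.

If $\mathrm{cost}(q,z_a')\le\rho/3$, then $\mathrm{cost}(q,x)\ge d(q,x)\ge2\rho/3$ for all $x\in X$, so $z'_a\in R(q)$. These sets of queries are disjoint for different $a$ and lie in $U$. By Lemma 1, each has volume at least $c\rho^W$. Hence $v$ contributes to the work on a set of queries of volume at least $cN^{p-1}/\log^WN$. Multiplying by (7) completes the proof. ∎

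*Remark.* Replacing $\rho/3$ by $\rho/(3\lambda)$ gives the same bound for approximate searches that discard every cell unable to improve the answer by a fixed factor $\lambda$.

## 5 An Optimal Splitting Strategy

We now turn a scheme into a tree. Let $(e,u)$ be a scheme of mass $\tau$ defined near a closed cube $\Sigma'$, with dual coframe $\eta$. Let $\Sigma$ be a closed cube in the interior of $\Sigma'$. For $0<r\le1$, define
$$|v|_{x,r}=\max_i r^{-u_i}|\eta^i_x(v)|,\qquad P(x,r)=\{x'\in\Sigma:|x'-x|_{x,r}\le1\}.$$
The *boxes* $P(x,r)$, $x\in\Sigma$, are convex polytopes with a bounded number of faces.

### 5.1 Properties of the Boxes

**Lemma 6.** *After multiplying the frame by a small constant, the following holds for all $x,x'\in\Sigma'$ and $r\le1$. If $|x'-x|_{x,r}\le1$, then the norms $|\cdot|_{x,r}$ and $|\cdot|_{x',r}$ agree within a factor $2$.*

*Proof.* Write $\nabla_{e_i}e_j=\sum_l\Gamma^l_{ij}e_l$. For constant vectors $v,v'$,
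$$\nabla_{v'}\big(\eta^l(v)\big)=-\sum_{i,j}\Gamma^l_{ij}\,\eta^i(v')\,\eta^j(v).$$
By (1), $r^{-u_l}\le r^{-u_i}r^{-u_j}$ in every nonzero term. So the derivative of the Lipschitz function $x\mapsto|v|_{x,r}$ along $v'$ is at most $C|v'|_{x,r}|v|_{x,r}$ in absolute value, with $C$ independent of $r$.

Follow the segment from $x$ to $x'$, with $v'=x'-x$, and suppose $|v'|_{x,r}\le1/(4C)$. Taking $v=v'$ shows that the norm of $v'$ stays below $1/(2C)$ along the segment. For any $v\ne0$, the logarithm of its norm then changes by at most $1/2<\log2$. Multiplying the frame by $1/(4C)$ gives the statement. ∎

**Lemma 7.** *Let $r\le1$ and let $\rho$ be small.*

*(i) Each set $\mathcal B(q,\rho)\cap\Sigma$ is covered by $C\prod_i\max(1,\rho^{w_i}r^{-u_i})$ boxes $P(z,r)$.*

*(ii) Each box $P(x,r)$ is covered by $C\prod_i\max(1,r^{u_i}\rho^{-w_i})$ balls of radius $\rho$.*

*Proof.* For $z\in\Sigma$ and a small constant $\beta\le1/10$, put
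$$G(z)=\Big\{\exp\big(\textstyle\sum_it_ie_i\big)z:\ |t_i|\le\beta\min(\rho^{w_i},r^{u_i})\Big\}.$$
This set lies in $\Sigma'$ and, by (G1), in $\mathcal B(z,\rho/3)$. Its volume is at least $c\prod_i\min(\rho^{w_i},r^{u_i})$. Along each defining flow line, the velocity has norm at most $\beta$ at the current point. Lemma 6 and continuity then give $|x'-z|_{z,r}\le1/5$ for all $x'\in G(z)$.

For (i), successively choose points $z_a\in\mathcal B(q,\rho)\cap\Sigma$ outside the boxes of the points already chosen. If $G(z_a)$ met $G(z_b)$ for some $a<b$, Lemma 6 would give $|z_b-z_a|_{z_a,r}\le1/5+4/5=1$, contrary to the choice of $z_b$. So these sets are disjoint. They lie in $\mathcal B(q,2\rho)$, and comparing volumes bounds their number.

For (ii), take a maximal $\rho$-separated subset of $P(x,r)$. The corresponding sets $G(z)$ are disjoint and lie in $\{x':|x'-x|_{x,r}\le2\}$. This set has volume $O(r^\tau)$, and again we compare volumes. ∎

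### 5.2 The Build Algorithm

Subdivide $\Sigma$ into a constant number of cubes if necessary, so that $P(x,1)=\Sigma$ for all $x\in\Sigma$. Put $r_\ell=2^{-\ell}$ and $\gamma=2^{-\tau-1}$. The root cell is $\Sigma$, at level $0$.

> **Algorithm 1: split a cell $K$ of level $\ell$.**
> 1. Take an *anchor* $x_K\in K$, namely the first data point that arrived in $K$.
> 2. Draw independent uniform offsets $o_1,\dots,o_k\in[0,1)$.
> 3. Cut $K$ by the hyperplanes $\{x:\eta^i_{x_K}(x)=\gamma r_\ell^{u_i}(n+o_i)\}$, for $n\in\mathbb Z$ and $1\le i\le k$.
> 4. Create a child for a half-open grid piece when a data point first enters it.

Every cell of level $\ell$ satisfies $K\subset P(x_K,r_\ell)$. Indeed, suppose this holds for $K$, and let $x$ lie in a child $K'$. Then $|x-x_{K'}|_{x_K,r_\ell}\le\gamma$. By Lemma 6 and $u_i\le\tau$,
$$|x-x_{K'}|_{x_{K'},r_{\ell+1}}\le2^\tau\cdot2\gamma=1 .$$
In particular, each cell is cut by a bounded number of hyperplanes, which can also be applied one at a time to obtain a binary tree.

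**Lemma 8.** *Fix the data sequence, a level $\ell$ and a point $z\in\Sigma$. Let $S$ be the union of all boxes $P(x,r_\ell)$ that meet $P(z,r_\ell)$. Then $\mathrm{vol}\,S\le Cr_\ell^\tau$, and the expected number of cells of level $\ell$ meeting $S$ is at most $C$.*

*Proof.* By Lemma 6, every $x'\in S$ has $|x'-z|_{z,r_\ell}\le9$, and the norms at $x'$ and $z$ at scale $r_\ell$ agree within a factor $8$. This gives the volume bound. It also shows that $S$ has bounded diameter in each norm $|\cdot|_{x',r_\ell}$, $x'\in S$.

Put $u_*=\min u_i$. Let a cell $K$ of level $j<\ell$ meet $S$ at $x'$. Then
$$|v|_{x_K,r_j}\le2|v|_{x',r_j}\le2\cdot2^{-(\ell-j)u_*}|v|_{x',r_\ell}.$$
Thus, in each direction, the width of $S$ is at most $C2^{-(\ell-j)u_*}$ times the spacing of the grid of $K$.

The offsets of $K$ are independent of the data and of all higher levels. Conditionally on these, the expected number of children of $K$ meeting $S$ is at most $(1+C2^{-(\ell-j)u_*})^k$. The product of these factors over $j<\ell$ is bounded independently of $\ell$. ∎

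Cover $\Sigma$ by finitely many balls of a fixed radius. Lemmas 7(i) and 8 then show that level $\ell$ has $O(2^{\ell\tau})$ cells in expectation.

### 5.3 The Query Algorithm

*Proof of Theorem 1(b).* Theorem 2 shows that $p$ is attained and rational. Take $Z=Z_1$ and $\tau=W$.

*Construction.* Divide $\Omega$ into a fixed grid of cubes, so fine that each cube meeting a fixed small neighborhood of $Q$ can serve as $\Sigma$ for a scheme of defect $Wp$. Each remaining cube is a single leaf. In the cubes with a scheme, apply Algorithm 1 down to level $L=\lceil W^{-1}\log_2N\rceil$, and store the points in the cells of that level.

The expected size is $O(N)+\sum_{\ell\le L}O(2^{\ell W})=O(N)$. An insertion follows one path. When $L$ increases, we split all cells of the last level in time $O(N)$, which is $O(1)$ per insertion when amortized.

*Search.* Let $\tilde\varphi_q$ be the Taylor polynomial of $\varphi_q$ at $q$ of degree $s$. By (G1), for a suitable $C$ and small $\rho$, the set
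$$\mathcal O(q,\rho)=\{x:\ |x-q|\le C\rho,\ \ |\tilde\varphi^i_q(x)|\le C\rho^{w_i}\text{ for all }i\}$$
contains $\mathcal B(q,\rho)$ and lies in $\mathcal B(q,C'\rho)$. Whether it meets a given box is a question about a bounded number of polynomial inequalities of bounded degree. Quantifier elimination decides it in $O(1)$ operations.

Put $\varepsilon=N^{-1/W}$. Choose a small constant $\rho_0$ such that, for $q\in Q$, the ball $\mathcal B(q,C'\rho_0)$ lies in $\Omega$ and meets only cubes with a scheme.

> **Algorithm 2: query at $q$.** For rounds $b=0,1,2,\dots$, put $\rho=2^b\varepsilon$.
> 1. If $\rho>\rho_0$, scan all of $X$ and return the best $m$ points.
> 2. Descend from the cubes with a scheme, opening a cell $K$ of level $\ell$ only if $P(x_K,r_\ell)$ meets $\mathcal O(q,\rho)$.
> 3. Evaluate the cost of every point in the opened leaves.
> 4. If at least $m$ of these costs are at most $\rho$, return the best $m$ points.

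Each round finds every data point of cost at most $\rho$, so the answer is exact.

*Time for one round.* In a given cube, put $\pi_\ell=\prod_i\max(1,\varepsilon^{w_i}2^{\ell u_i})$. By (2), $\pi_L=O(N^p)$. Also $\pi_\ell\le\max(1,2^{-(L-\ell)u_*}\pi_L)$, so
$$\sum_{\ell\le L}\pi_\ell=O(N^p+\log N).$$

By Lemma 7(i), the part of $\mathcal B(q,C'\rho)$ in the cube is covered by $C2^{bW}\pi_\ell$ boxes of scale $r_\ell$. Apply Lemma 8 to each of them. Conditionally on $X$, round $b$ opens $O(2^{bW}(N^p+\log N))$ vertices in expectation. The same lemma shows that all scanned points lie in a nonrandom set of volume $O(2^{bW}N^{p-1})$.

*Summing the rounds.* Round $b\ge1$ is reached only if fewer than $m$ data points have cost at most $2^{b-1}\varepsilon$. This event depends only on $X$. By Lemma 1, its probability is at most $C\exp(-c2^{bW})$, even if any one data point is ignored.

By independence, a given data point is therefore scanned in round $b$ with probability at most $C2^{bW}N^{p-1}\exp(-c2^{bW})$. The series $\sum_b2^{bW}\exp(-c2^{bW})$ converges, and the full scan has probability $O(e^{-cN})$. Summing over the rounds gives both query bounds. ∎

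*Remark.* If one optimal scheme is defined near all of $\Omega$, we may take $Z=\partial\Omega$ in Theorem 1(b).

*Example (Splitting for the steering car).* The optimal frequencies are $u=(4/3,1,2,8/3)$. The driving, steering, heading and lateral widths of the cells should thus be halved in the proportions $4:3:6:8$. Lie splitting prescribes $1:1:2:3$.

### 5.4 Trading Space for Query Time

Backtracking can be avoided by storing more. A *convex diagram* on a cube $Q$ is a finite cover of $Q$ by convex cells. Each cell has a list of data points that includes a nearest neighbor of each of its queries.

**Theorem 3.** *Let $\sigma\ge1$ be rational, and let $Q$ be a sufficiently small cube centered at a point of $\Omega\setminus Z_\sigma$. With probability tending to one:*

*(a) every convex diagram on $Q$ with $O(N^\sigma)$ cells has a list of length at least $cN^{p(\sigma)}/\log N$;*

*(b) there is a hyperplane tree of depth $O(\log N)$ whose $O(N^\sigma)$ leaves form a diagram on $Q$ with all lists of length $O(N^{p(\sigma)}\log N)$.*

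*Proof.* Put $\varepsilon=N^{-1/W}$ and $\rho=C(\log N/N)^{1/W}$, with $C$ large. Apply Chernoff bounds to the balls centered on a net. With probability tending to one, every ball near $Q$ of the radius $c\rho$ in Lemma 1 contains a data point, and every such ball of radius $2\rho$ contains $O(\log N)$ data points. By Lemma 1, the nearest neighbors of every $q\in Q$ then lie in $\mathcal B(q,\rho)$.

(a) Some cell has volume at least $c\varepsilon^{\sigma W}$ within $Q$. This part of the cell is covered by the $\rho$-balls around the points of its list. Each of these is covered by $O(\log N)$ balls of radius $\varepsilon$. Theorem 2(ii) gives the bound.

(b) Apply Algorithm 1 with an optimal scheme of mass $\sigma W$, down to level $L$. Keep all nonempty grid pieces, and choose each anchor by a fixed rule depending only on the cell. The proof of Lemma 8 is unchanged, so some outcome of the offsets has $O(N^\sigma)$ leaves. Give each leaf the data points within distance $\rho$ of it. Since $r_L\le\varepsilon\le\rho$, Lemma 7(ii) covers the leaf by $O(N^{p(\sigma)})$ balls of radius $\rho$. Doubling these balls covers the list. ∎

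*Example.* For the steering car, lists of polylogarithmic length require $N^{15/14-o(1)}$ convex cells, and $O(N^{15/14})$ cells suffice.

## 6 Computed Exponents

*Step two.* Here $u=w$ satisfies (1) automatically, so $p=0$. This covers the Reeds–Shepp and Dubins cars, and the double integrator at nonzero velocity.

*Chains of integrators.* Consider $z^{(n)}=a$ with $z\in\mathbb R^\nu$ and $|a|\le1$, where $n\ge3$ and $\nu\ge2$. The state is $x=(z,\dot z,\dots,z^{(n-1)})$.

**Proposition 2.** *Near a state where $\dot z$ and $\ddot z$ are linearly independent,*
$$W=\frac{\nu n(n+1)}2-n+1,\qquad p=\frac{n-2}{3W}.$$

*Proof.* The drift is $Sx$, where $S$ shifts the blocks of $x$. Let $E_j$ be the span of the last $j$ blocks. Then $\mathcal H^j=E_j+\mathbb R\,Sx$, which gives $W$.

Put $t=(n+1)/3$. Form a privileged frame from three kinds of fields:

- the coordinate vectors of $E_{n-1}$ and $\nu-2$ suitable constant vectors of the first block, all with $u=w$;
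- the field $Sx$, with $w=1$ and $u=t$;
- the field $S^2x$, with $w=n$ and $u=2t$.

The mass is $W$ and the defect is $(n-2)/3$. All frequencies are at most $n$, so (1) needs checking only when $u_i+u_j<n$.

Only the fields $S^bx$, $b=1,2$, are nonconstant. Let $v$ be a constant frame vector of weight $j$, with $j+bt<n$. Then $\nabla_v(S^bx)=S^bv$ is a frame vector of frequency $j+b\le j+bt$. Also $\nabla_{Sx}(Sx)=S^2x$ has frequency $2t$. The remaining pairs have $u_i+u_j\ge3t>n$. So this is a scheme.

Conversely, every privileged frame has a field $e_i\equiv\alpha Sx\pmod{E_1}$ of weight one, with $\alpha\ne0$ somewhere. Then $\nabla_{e_i}e_i\equiv\alpha^2S^2x\not\equiv0\pmod{\mathcal H^{n-1}}$. Hence $u_l\le2u_i$ for some $l$ with $w_l=n$. By (2), the defect $\delta$ satisfies $n-\delta\le2(1+\delta)$, so $\delta\ge(n-2)/3$. ∎

| System | $W$ | $p_{\rm classic}$ | optimal $p$ |
|---|---|---|---|
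| Reeds–Shepp or Dubins car | 4 | 1/6 | 0 |
| Steering car | 7 | 3/14 | 1/21 |
| Bounded acceleration in $\mathbb R^3$ | 8 | 1/6 | 0 |
| Bounded jerk in $\mathbb R^3$ | 16 | 7/36 | 1/48 |
| Bounded snap in $\mathbb R^3$ | 27 | 23/108 | 2/81 |

These optimal exponents are small. For other systems, no convex tree does much better than a linear scan.

**Proposition 3.** *There are polynomial systems with $p$ arbitrarily close to $1$.*

*Proof.* Use coordinates $(\xi,t,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^s$, with $n>s$. Let $v_i=\sum_{j=1}^s i^{j-1}\partial_{z_j}$, and take the control fields
$$X_i=\partial_{\xi_i}+\xi_iv_i\quad(1\le i\le n),\qquad\partial_t,\qquad Y=\sum_{j=1}^s\frac{t^{j-1}}{(j-1)!}\,\partial_{z_j}.$$
The $X_i$ commute with all these fields, and brackets with $\partial_t$ differentiate $Y$. So there are $n+2$ weights equal to $1$, followed by $2,\dots,s$, and $W=n+1+s(s+1)/2$.

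Take a scheme of mass $W$ with coframe $\eta$, and an index $l$ with $w_l\ge2$. The covector $\eta^l$ annihilates $\mathcal H^1$, so it cannot also vanish on the $z$-space. Hence $\eta^l(v_i)$ is a nonzero polynomial in $i$ of degree below $s$.

The expression $\eta^l(\nabla_XX')$ defines a bilinear form on $\mathcal H^1$. On the span of the $X_i$ it is diagonal with entries $\eta^l(v_i)$, so its rank is at least $n-s$. Its matrix in the frame $e$ therefore has $n-s$ nonzero entries in distinct rows and columns. Each gives an inequality $u_l\le u_i+u_j$, and their sum gives $(n-s)u_l\le2W$.

Summing $w_l-u_l$ over these indices $l$, we obtain
$$p\ge1-\frac{n+2}W-\frac{2s}{n-s}.$$
With $n=\lceil s^{3/2}\rceil$, the right side tends to $1$ as $s\to\infty$. ∎

*Remark.* The substitution $z\mapsto z-\frac12\sum\xi_i^2v_i$ turns $X_i$ into $\partial_{\xi_i}$. The frame formed by the $\partial_{\xi_i}$, $\partial_t$, $Y$ and its $t$-derivatives is then a scheme with $u=w$. A quadratic change of coordinates can thus lower the optimal exponent from nearly $1$ to $0$.

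## 7 Conclusion

For analytic equiregular systems and random data, we have determined the optimal query exponent of convex search trees, and given an incremental hyperplane tree that attains it away from a null set of queries. The exponent is the least normalized distance from the weights of the system to a vector of splitting frequencies satisfying (1).

The lower bound concerns cells that are convex in the $k$ given state coordinates. It does not cover curved cuts or embeddings in a space of higher dimension, and the optimal exponent for polynomial cuts of a given degree is a natural next question. We also leave open whether the upper bound is uniform near the exceptional set, and whether the logarithmic loss in the lower bound is necessary.
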